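# Empirical Likelihood for the Best of Exponentially Many Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile empirical likelihood for the value of the best policy behaves like the squared distance from a Gaussian vector to a level set, and a multiplier bootstrap can calibrate it. These facts are known as limits for a fixed number of policies with nonsingular covariance. We prove finite-sample versions that allow singular covariance, arbitrary near-ties, exponentially many policies, and continuous VC classes. For $J$ policies with bounded scores, none of whose mixtures is nearly noiseless, the Gaussian and bootstrap errors are at most of order $\log^2(Jn)\log^{3/2}n/\sqrt n$. They also vanish whenever $\log J=o(n^{1/3}/\log n)$. When the scores span $d$ dimensions, the worst-case error is $d/\sqrt n$ up to powers of $\log n$, with matching upper and lower bounds. The acceptance region is curved, so central limit theorems for maxima do not apply to it directly. Our main tool brackets it between two polyhedra, one of them random, with quasi-polynomially many facets.

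## 1 Introduction

Empirical likelihood (EL) judges a hypothesized parameter value by how far the sample must be reweighted to produce it [21]. For a smooth target, the required reweighting has a chi-squared limit. Namkoong [20] showed that for a nonsmooth function of a mean the limit is instead a squared Gaussian distance to a cone, and that a multiplier bootstrap with an estimated cone is consistent.

**Motivating application.** A decision-maker has a class $\Pi$ of policies and wants a confidence bound for
$$\tau_0=\sup_{\pi\in\Pi}\theta_0(\pi),$$
where $\theta_0(\pi)$ is the mean of an observable score. The EL lower bound optimizes over mixtures of policies, so it pools evidence from several good candidates.

**Why are large classes relevant?** There are $2^d$ treatment rules on $d$ strata, and a continuum of linear threshold rules. Their scores are linearly dependent, and many rules have nearly the same value. Singular covariance and gaps of order $n^{-1/2}$ are therefore typical.

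**Limitations of the existing theory.** The theorems of [20], in both the original and the revised version, fix the dimension, require a positive definite covariance, and hold the mean fixed as $n$ grows. They give no error rate. The original version proposes continuous policy classes for future work.

Recent central limit theorems for maxima do not fill this gap. The EL acceptance region is a Euclidean neighborhood of a polyhedron, and has infinitely many supporting hyperplanes. The standard discretization to accuracy $\epsilon$ uses a number of half-spaces exponential in $1/\epsilon$. Even with the best theorem for polyhedra, this leads to an error of order $n^{-1/4}$.

### 1.1 Contributions

Our main result, Theorem 2, replaces the limit theorem and the bootstrap theorem of [20] for the best policy value by finite-sample bounds. For bounded scores whose mixtures have variance bounded below, it gives the following orders.

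| Policy class | Upper bound on the error | Worst-case lower bound |
|---|---|---|
| $J$ policies | $\log^2(Jn)\log^{3/2}n/\sqrt n$ | $\log J/\sqrt n$ |
| VC dimension $V$ | $V^2\log^{7/2}n/\sqrt n$ | $V/\sqrt n$ |
| Scores spanning $d$ dimensions | $d\log^{5/2}n/\sqrt n$ | $d/\sqrt n$ |

The upper bounds do not depend on the policy values, so the resulting confidence bounds are valid uniformly over near-ties (Theorem 3). The lower bounds (Proposition 3) apply when $\log J$, $V$ or $d$ lies between a multiple of $\log n$ and $\sqrt n$.

The proof has two geometric parts. Theorem 1 reduces the profile statistic to a distance without inverting a covariance matrix, for every continuous monotone target. Proposition 2 brackets that distance between polyhedral functions to accuracy $1/n$, using only $\exp\{O(\log^2(Jn))\}$ pieces. The second step is what yields the rate $n^{-1/2}$.

## 2 Related work

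**Empirical likelihood for optimal values.** The closest work is [20], from which we take the score-profile statistic, its interpretation as a distance, and the active-set bootstrap. Its revised version covers general divergences and directionally differentiable targets in fixed dimension. Berman, Zhang and Zhao [4] prove pointwise coverage for a pretest version of EL. Duchi, Glynn and Namkoong [12] expand divergence-constrained means uniformly over a Donsker class and derive limits for the interval endpoints with multiple optima. The first step in the proof of Theorem 1 is a deterministic form of their expansion. Equality constraints of growing dimension are studied in [7].

**Moment inequalities.** A lower bound for $\tau_0$ inverts a test of moment inequalities [23]. For a fixed number of inequalities, uniform validity with moment selection is known [2, 6], and our selection step follows that idea. For very many inequalities, [9] treats the largest $t$-statistic. Koning and Bekker [15] use the largest $t$-statistic over all mixtures, which is the statistic that appears below. They obtain an exact randomization test under symmetric errors when all inequalities bind. Our variance condition is the population version of the positive eigenvalue condition [18] that they discuss. We know of no earlier Gaussian or bootstrap error bound for the profile statistic with more policies than observations.

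**High-dimensional Gaussian approximation.** Rates near $n^{-1/2}$ over rectangles with arbitrary covariance were established recently [3, 10, 17]. The sharp bound in [10] for $N$ bounded coordinates has worst-case order $\log^{3/2}N/\sqrt n$. Koike [14] showed earlier that a common factor improves the dependence on dimension. We need a common-factor variant that is linear in $\log N$ and covers Rademacher multipliers, so we prove one (Lemma 1). We do not claim the $n^{-1/2}$ rate for polyhedra as new. The proof uses softmax smoothing [8], smoothing by the remaining Gaussian summands [16], and a self-bounding argument in the style of Bolthausen [5].

**Gaussian convex geometry.** Our bracketing uses the link between face dimension and the divergence of a projection [19]. For cones, concentration of that dimension is proved in [1]. Approximation of convex sets by polyhedra in Gaussian measure is studied in [11]. We need the approximation to hold under a non-Gaussian law as well.

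Section 3 gives the geometric reduction, Section 4 the main theorem, and Section 5 the confidence bounds. Section 6 gives the lower bound. Proofs are in the appendices.

## 3 Score-profile framework and geometric reduction

Let $\Pi$ be countable. A continuous class, such as linear threshold rules, can be replaced by a pointwise dense countable subclass. Let $X,X_1,\dots,X_n$ be i.i.d. scores in $\ell^\infty(\Pi)$ with law $P$ and mean $\theta_0\in\ell^\infty(\Pi)$, where $n\ge3$. For a target map $\phi$, the profile statistic is
$$R_n(\tau)=\inf\Big\{\sum_i f(nq_i):\ q\ge0,\ \sum_iq_i=1,\ \phi\Big(\sum_iq_iX_i\Big)=\tau\Big\}.$$

**Assumption 1 (Divergence).** The function $f$ is convex, lower semicontinuous, and infinite on $(-\infty,0)$, and $f(1+a)=a^2+O(|a|^3)$ as $a\to0$.

This includes Owen's likelihood, Euclidean likelihood and exponential tilting. Constants $c,C,C_0,\dots$ depend only on $f$ unless stated otherwise.

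### 3.1 Score regularity

Write $\bar X_n$ for the sample mean and $Z_n=\sqrt n(\bar X_n-\theta_0)$. Let $\Sigma$ and $\hat\Sigma_n$ be the population and sample covariance kernels, the latter with divisor $n$. Let $Z$ be a centered Gaussian process with covariance $\Sigma$.

For $S\subseteq\Pi$, let $\Delta(S)$ be the finitely supported probability vectors on $S$. For such a mixture $w$, put $z(w)=\sum_\pi w_\pi z(\pi)$. Let $\sigma(w)$ and $\hat\sigma(w)$ be the population and sample standard deviations of $X(w)$.

**Assumption 2 (No noiseless mixture).** We have $\sup_\pi\sigma(\pi)<\infty$ and $\underline\sigma:=\inf_{w\in\Delta(\Pi)}\sigma(w)>0$.

In fixed dimension this is weaker than positive definiteness. The next assumption is used only for rates.

**Assumption 3 (Complexity).** The scores lie in an interval of length $B$. There are $J\ge1$ and $v\ge0$ such that, for every probability measure $P'$ and $0<\epsilon\le1$, the class $\{X(\pi):\pi\in\Pi\}$ is covered by $J\epsilon^{-v}$ balls of radius $\epsilon B$ in $L^2(P')$.

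Set
$$\kappa=B/\underline\sigma,\qquad \ell=\log J+(v+1)\log n .$$
For $J$ policies we may take $v=0$, so that $\ell=\log(Jn)$.

**Example 1 (Doubly robust scores).** Let $W$ be covariates, $A$ a binary treatment and $Y$ an outcome, under unconfoundedness. Condition on the auxiliary sample used to fit the outcome models $\hat m_a$ and propensities $\hat e_a$, and put
$$X(\pi)=\hat m_{\pi(W)}(W)+\frac{\mathbf 1\{A=\pi(W)\}}{\hat e_A(W)}\big(Y-\hat m_A(W)\big).$$
Suppose $|Y|,|\hat m_a|\le1$, the true and fitted propensities lie in $[\eta,1-\eta]$, and $\operatorname{Var}(Y\mid W,A)\ge s^2$. Then we may take $B=2+4/\eta$. If a mixture chooses action $a$ with probability $w_a(W)$, then
$$\sigma(w)^2\ge \mathbb E\operatorname{Var}(X(w)\mid W,A)\ge s^2\,\mathbb E\,w_A(W)^2\ge s^2\eta/2 .$$
Thus Assumption 2 holds for every policy class. For a class of VC dimension $V\ge 1$, Assumption 3 holds with $\ell\le CV\log n$ [25, Theorem 2.6.4]. The true optimal value differs from $\sup_\pi\theta_0(\pi)$ by at most $(2/\eta)\|\hat e_1-e_1\|_2\max_a\|\hat m_a-m_a\|_2$.

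### 3.2 Geometric reduction

Let $\mathcal H\subset L^2(P)$ be the closed span of the centered scores $x_\pi=X(\pi)-\theta_0(\pi)$. For $h\in\mathcal H$, let $\Gamma h=(\langle x_\pi,h\rangle)_{\pi\in\Pi}$. Define
$$d_\Sigma(z,L)=\inf\{\|h\|_2:z+\Gamma h\in L\},\qquad L_n(\tau)=\{z:\phi(\theta_0+z/\sqrt n)=\tau\}.$$
For an invertible covariance matrix, $d_\Sigma$ is the Mahalanobis distance. Put $e_n=\sup_{\pi,\pi'}|\hat\Sigma_n-\Sigma|(\pi,\pi')$ and $M_n=\max_i\|X_i-\bar X_n\|_\infty$.

**Theorem 1 (Dimension-free reduction).** *Let Assumptions 1 and 2 hold, and let $\phi:\ell^\infty(\Pi)\to\mathbb R$ be continuous and nondecreasing, with $L_n(\tau)\neq\emptyset$. Then $z\mapsto d_\Sigma(z,L_n(\tau))$ is finite and $\underline\sigma^{-1}$-Lipschitz in the supremum norm. Moreover, with*
$$d_n=d_\Sigma(Z_n,L_n(\tau)),\qquad \epsilon_n=\frac{e_n}{\underline\sigma^2}+\frac{d_nM_n}{\underline\sigma\sqrt n},$$
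*every sample with $\epsilon_n\le c$ satisfies $|\sqrt{R_n(\tau)}-d_n|\le C\epsilon_nd_n$.*

See Appendix A.1. A reweighting need not reproduce a shift $\Gamma h$ exactly. For a monotone target it is enough to dominate the shift coordinatewise, and this involves only the variances of mixtures.

### 3.3 From level sets to distributions

The reduction already gives a Gaussian approximation for medians, minima of maxima and other monotone targets on infinite classes. It needs neither differentiability nor convergence of the level sets.

**Corollary 1.** *Under Assumptions 1 and 2, let $\{X(\pi)\}$ be a fixed $P$-Donsker class with a square-integrable envelope, and take $\tau=\phi(\theta_0)$. Uniformly over continuous nondecreasing $\phi$, we have $\sqrt{R_n(\tau)}=d_n+o_p(1)$, and the bounded-Lipschitz distance between the laws of $d_n$ and $d_\Sigma(Z,L_n(\tau))$ tends to zero.*

From now on $\phi(\theta)=\sup_\pi\theta(\pi)$ and $\tau_0=\phi(\theta_0)$. Define
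$$r_n(\tau)=\operatorname{sign}(\phi(\bar X_n)-\tau)\sqrt{R_n(\tau)},\qquad T_S(z)=\sup_{w\in\Delta(S)}\frac{z(w)}{\sigma(w)},\qquad \mu_\tau=\sqrt n(\theta_0-\tau).$$

**Proposition 1 (Signed distance).** *Under Assumption 2, $d_\Sigma(z,L_n(\tau))=|T_\Pi(z+\mu_\tau)|$. For nonempty $S$, the quantity $T_S(z)$ has the sign of $\sup_Sz$, and $|T_S(z)|\le|\sup_Sz|/\underline\sigma$. Under Assumption 3 as well, $T_S(Z+\mu)$ has a density bounded by $\kappa$ for every bounded $\mu$.*

Both statements are proved in Appendix A.2.

## 4 Finite-sample Gaussian and bootstrap approximation

Let $\xi_1,\dots,\xi_n$ be independent Rademacher signs, and write $\mathbb P_\xi$ for probability given the data. Put $Z_n^\xi=n^{-1/2}\sum_i\xi_i(X_i-\bar X_n)$. Define $\hat T_S$ as $T_S$ with $\hat\sigma$ in place of $\sigma$ and $0/0=0$. Let
$$\rho_n=\min\Big\{\kappa^4\,\frac{\ell^2\log^{3/2}n}{\sqrt n},\ \ \kappa^3\Big(\frac{\ell^3\log^3n}{n}\Big)^{1/4}\Big\}.\tag{1}$$

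**Theorem 2 (Main theorem).** *Let Assumptions 1–3 hold.*

*(i) If $\sqrt n|\tau-\tau_0|\le B$, then*
$$\sup_{r\in\mathbb R}\big|\mathbb P(r_n(\tau)\le r)-\mathbb P(T_\Pi(Z+\mu_\tau)\le r)\big|\le C\rho_n .$$

*(ii) For every fixed nonempty $S\subseteq\Pi$, with probability at least $1-C/n$,*
$$\sup_{r\in\mathbb R}\big|\mathbb P_\xi(\hat T_S(Z_n^\xi)\le r)-\mathbb P(T_S(Z)\le r)\big|\le C\rho_n .$$

*(iii) If the class of mixtures $\{X(w):w\in\Delta(\Pi)\}$ obeys the covering bound of Assumption 3, then (i) and (ii) hold with $\rho_n=\kappa^4\ell\log^{3/2}n/\sqrt n$.*

See Appendix B.2. In particular, the Kolmogorov distance between $R_n(\tau_0)$ and $d_\Sigma^2(Z,L_n(\tau_0))$ is at most $C\rho_n$.

If the scores span a $d$-dimensional space of functions, a volume bound shows that (iii) applies with $J=3^d$ and $v=d$. This covers a growing list of $d$ policies, and also all treatment rules on $d-1$ strata.

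### 4.1 Polyhedral bracketing

For finite $S$ and $z\in\mathbb R^S$, optimizing over the scale of $\lambda$ gives
$$Q(z):=\max_{\lambda\ge0}\big\{\lambda^\top z-\tfrac12\lambda^\top\Sigma\lambda\big\}=\tfrac12T_S(z)_+^2 .\tag{2}$$

**Proposition 2 (Bracketing).** *Fix $K\ge1$, on which the constants here depend. Let Assumptions 2 and 3 hold with $B=1$, and suppose $|S|\le e^\ell$ and $\kappa^2\ell\le cn$. There are a function $Q^-$ and a random function $Q^+$, independent of all other randomness, each a maximum of at most $\exp(C\kappa^2\ell^2)$ affine functions with nonnegative slopes, such that:*

*(i) $Q^-\le Q$ everywhere, and $\mathbb P(Q^+(z)\ge Q(z))\ge1-C/n$ for every $z$ with $\max_jz_j\le K\sqrt\ell$.*

*(ii) If $\max_j\mu_j\le1$, then with probability at least $1-C/n$,*
$$Q^+(\mu+Z)-1/n\le Q(\mu+Z)\le Q^-(\mu+Z)+1/n .$$

See Appendix A.3. At a Gaussian point, the optimizer in (2) has $O(\kappa^2\ell)$ nonzero entries, so restricting to sparse $\lambda$ gives $Q^-$. At a non-Gaussian point the optimizer may be dense, which makes the upper bracket harder.

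We show that for every $z$ there is a noise level at which adding Gaussian noise makes the optimizer sparse and raises $Q$ by enough to pay a fixed penalty. At a Gaussian point, no noise level gains more than its penalty. Maximizing the penalized sparse problem over noise levels gives $Q^+$.

## 5 Corrected multiplier bootstrap under near-ties

Choose a deterministic threshold $t_n\in[C_1B\kappa\sqrt\ell,\infty]$, where $C_1$ is a sufficiently large constant, and set
$$\hat\Pi_n=\{\pi:\sqrt n\,(\phi(\bar X_n)-\bar X_n(\pi))\le t_n\}.$$
The choice $t_n=\infty$ needs no tuning. When $B$ and $\kappa$ are bounded, $t_n=\sqrt\ell\log n$ is admissible for large $n$.

Let $\hat F_n$ be the conditional distribution function of $\hat T_{\hat\Pi_n}(Z_n^\xi)$, and $\hat r_{1-\alpha}$ its $(1-\alpha)$-quantile. Let $F_n$ be the distribution function of $r_n(\tau_0)$, and $z_{1-\alpha}$ the standard normal quantile.

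**Theorem 3 (Uniform coverage).** *Let Assumptions 1–3 hold, let $0<\alpha<1$, and let $\rho_n$ be as in Theorem 2.*

*(i) For every $\tau$, both $\mathbb P(r_n(\tau)\le\hat r_{1-\alpha})$ and $\mathbb P(r_n(\tau)\ge-z_{1-\alpha})$ are at least*
$$1-\alpha-C\rho_n-\kappa^2\sqrt n\,|\tau-\tau_0|/B .$$

*(ii) Suppose no policy has $0<\sqrt n(\tau_0-\theta_0(\pi))\le2t_n$. Then $\|\hat F_n-F_n\|_\infty\le C\rho_n$ with probability at least $1-C/n$, and $\mathbb P(r_n(\tau_0)\le\hat r_{1-\alpha})$ is within $C\rho_n$ of $1-\alpha$.*

*(iii) If $P$, $\Pi$ and the constants in Assumption 3 are fixed and $t_n=o(\sqrt n)$, then $\|\hat F_n-F_n\|_\infty\to0$ in probability and $\mathbb P(r_n(\tau_0)\le\hat r_{1-\alpha})\to1-\alpha$.*

See Appendix B.3. Part (i) places no restriction on the policy values. Its last term accounts for the nuisance bias in Example 1, and vanishes under the usual product rate. Part (iii) gives exact calibration for continuous classes, with no margin condition and without assuming that the supremum is attained.

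**Summary of the procedure.** Form the scores once, select $\hat\Pi_n$, and simulate $\hat r_{1-\alpha}$. Report $\{\tau:r_n(\tau)\le\hat r_{1-\alpha}\}$. When $\hat r_{1-\alpha}\ge0$, its lower endpoint is the least value of $\phi(\sum_iq_iX_i)$ over weights of cost at most $\hat r_{1-\alpha}^2$. Intersecting the two one-sided sets in (i), each at level $\alpha/2$, gives a two-sided interval.

## 6 A lower bound

**Proposition 3.** *Fix $f$ and $\alpha\in(0,1)$. There are $K,c>0$ such that the following holds for all large $n$ and all integers $K\log n\le d\le\sqrt n$. Some class of $2^d$ tied policies, with $\kappa=4$ and scores spanning $d+1$ dimensions, satisfies*
$$\sup_r|F_n(r)-\mathbb P(T_\Pi(Z)\le r)|\ge\frac{cd}{\sqrt n},\qquad \mathbb P(r_n(\tau_0)\le\hat r_{1-\alpha})\le1-\alpha-\frac{cd}{\sqrt n},$$
*whatever the threshold $t_n$.*

See Appendix B.4. The class consists of all subsets of $d$ strata, so it has VC dimension $d$. Together with Theorem 2(iii), this identifies $\sqrt n$ as the critical dimension of the score space, up to logarithms.

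## 7 Discussion and conclusion

The distance interpretation of profile EL remains accurate at nearly the parametric rate over large and continuous policy classes, uniformly over near-ties.

Our assumptions are stronger than those of [20] in some respects. Theorem 1 needs a monotone target. The rates concern the supremum functional and use bounded, conditionally i.i.d. scores and Rademacher multipliers.

For general classes we have not determined the exact dependence on complexity. Calibration holds when $\log J=o(n^{1/3}/\log n)$ and can fail when $\log J\asymp\sqrt n$. Whether $\ell^2$ in (1) can always be replaced by $\ell$ remains open.

## Appendix A. Proofs of the geometric results

Let $x^*$ be the point of least norm in the closed convex hull of $\{x_\pi\}$, and let $h_0=x^*/\|x^*\|_2$. Since $\langle x_\pi,x^*\rangle\ge\|x^*\|_2^2=\underline\sigma^2$,
$$u:=\Gamma h_0\ge\underline\sigma\quad\text{coordinatewise}.\tag{3}$$

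We use Kneser's minimax theorem. It permits exchanging a minimum over a compact convex set with a supremum over a convex set, for a function affine in each argument and continuous in the first. Balls in $\mathcal H$ carry the weak topology.

### A.1 Proof of Theorem 1

Suppose $z+\Gamma h\in L_n(\tau)$, and put $b=\|z'-z\|_\infty/\underline\sigma$. By (3),
$$z'+\Gamma(h-bh_0)\le z+\Gamma h\le z'+\Gamma(h+bh_0).$$
Monotonicity and the intermediate value theorem give $|s|\le b$ with $z'+\Gamma(h+sh_0)\in L_n(\tau)$. This proves the first claim.

If $d_n=0$, continuity gives $\phi(\bar X_n)=\tau$ and $R_n(\tau)=0$. Otherwise we may assume $\phi(\bar X_n)>\tau$, replacing $(X,\phi,\tau)$ by $(-X,-\phi(-\,\cdot),-\tau)$ if needed.

Write $a_i=nq_i-1$, $U_i=X_i-\bar X_n$ and $y_a=n^{-1/2}\sum_ia_iU_i$. The profile constraint is $Z_n+y_a\in L_n(\tau)$. The set
$$\mathcal A_r=\Big\{a:\sum_ia_i=0,\ \sum_if(1+a_i)\le r^2\Big\}$$
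is compact, convex and contains zero. Also $|\hat\sigma(w)^2/\sigma(w)^2-1|\le\epsilon_n$ for every mixture $w$.

For $0<r\le2d_n$ and $r'=(1+C\epsilon_n)r$, we claim that
$$\min_{a\in\mathcal A_{r'}}y_a(w)\le-r\sigma(w),\qquad \min_{a\in\mathcal A_r}y_a(w)\ge-r'\sigma(w).\tag{4}$$

For the first inequality, take $a_i=-r\sigma(w)U_i(w)/(\sqrt n\,\hat\sigma(w)^2)$. Then $y_a(w)=-r\sigma(w)$, $\max_i|a_i|\le C\epsilon_n$ and $\sum_ia_i^2=r^2\sigma(w)^2/\hat\sigma(w)^2$. Assumption 1 gives $a\in\mathcal A_{r'}$.

For the second, let $t\ne0$ be small. The concave function $b\mapsto tb-f(1+b)$ vanishes at zero and is negative at $\pm2|t|$, so its supremum is attained between these points. Hence $tb\le f(1+b)+t^2/4+C|t|^3$ for all $b$. Apply this with $b=a_i$ and $t=-2rU_i(w)/(\sqrt n\,\hat\sigma(w))$, and sum over $i$. The result is $-2r\,y_a(w)/\hat\sigma(w)\le2r^2+C\epsilon_nr^2$, which proves (4).

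By (4) and the minimax theorem:

- for each $\|h\|_2\le r$ there is $a\in\mathcal A_{r'}$ with $y_a\le\Gamma h$;
- for each $a\in\mathcal A_r$ there is $\|h\|_2\le r'$ with $\Gamma h\le y_a$.

If the original shift brings $\phi$ to $\tau$, the dominated shift brings it to at most $\tau$. Scaling the latter by a factor in $[0,1]$ restores equality without increasing its cost. The first statement therefore gives $\sqrt{R_n(\tau)}\le(1+C\epsilon_n)d_n<2d_n$. The second then gives $d_n\le(1+C\epsilon_n)\sqrt{R_n(\tau)}$. ∎

### A.2 Proofs of Corollary 1 and Proposition 1

For the corollary, $0\in L_n(\tau)$, so $d_n\le\|Z_n\|_\infty/\underline\sigma=O_p(1)$. The envelope condition gives $M_n=o_p(\sqrt n)$. Products of the scores form a Glivenko–Cantelli class, by [25, Lemma 2.10.14] and polarization, so $e_n=o_p(1)$. None of these bounds involves $\phi$. Both claims now follow from Theorem 1 and $Z_n\Rightarrow Z$.

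For the proposition, absorb $\mu_\tau$ into $z$, so that the level set is $\{\sup=0\}$.

If $\sup z>0$, the distance is the least $r$ for which some $\|h\|_2\le r$ has $z+\Gamma h\le0$. By minimax, such an $h$ exists exactly when $z(w)\le r\sigma(w)$ for all $w$. The distance is therefore $T_\Pi(z)$.

If $\sup z\le0$, the distance is $\inf_\pi|z(\pi)|/\sigma(\pi)$, because raising coordinate $\pi$ to zero costs $|z(\pi)|/\sigma(\pi)$. This equals $-T_\Pi(z)$, since $\sigma(w)\le\sum_\pi w_\pi\sigma(\pi)$.

The claims about sign and size follow from the definition of $T_S$. Finally, write $Z=\zeta u+Z^\perp$, with $\zeta$ standard normal and independent of $Z^\perp$. By (3) and $\sigma(w)\le B$, the map $t\mapsto T_S(Z^\perp+\mu+tu)$ increases with slope at least $1/\kappa$. Conditioning on $Z^\perp$ gives the density bound. ∎

### A.3 Proof of Proposition 2

**Step 1: faces and sparsity.** The polyhedron $\mathcal P_z=\{h\in\mathbb R^S:z+\Sigma^{1/2}h\le0\}$ is nonempty by (3). Quadratic programming duality gives
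$$\psi_z(g):=Q(z+\Sigma^{1/2}g)=\tfrac12\operatorname{dist}^2(g,\mathcal P_z).$$
Let $\nu(z)$ be the codimension of the face of $\mathcal P_z$ whose relative interior contains the projection of the origin.

The function $\psi_z$ is convex, and its gradient, the projection residual, is 1-Lipschitz. The sums of relatively open faces and their normal cones partition the space. In the interior of each piece, $\nabla^2\psi_z$ is the orthogonal projection onto the span of the normal cone. Since $\mathcal P_{z+\Sigma^{1/2}g}=\mathcal P_z-g$, the Hessian $\nabla^2\psi_z(g)$ is, for almost every $g$, a projection of rank $\nu(z+\Sigma^{1/2}g)$.

Carathéodory's theorem in the normal cone shows that (2) has an optimizer $\lambda^*$ with at most $\nu(z)$ nonzero entries. Optimality gives $\lambda^{*\top}z=\lambda^{*\top}\Sigma\lambda^*\ge\|\lambda^*\|_1^2/\kappa^2$, so $\|\lambda^*\|_1\le\kappa^2(\max_jz_j)_+$.

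For an integer $k\le n$ chosen below, define $Q^-$ by restricting (2) to vectors with at most $k$ nonzero entries, each in $n^{-2}\mathbb Z\cap[0,n]$. There are at most $e^{Ck\ell}$ such vectors, and $Q^-\le Q$. The gradient of the objective vanishes on the support of $\lambda^*$, so rounding down a $k$-sparse optimizer loses at most $\frac12(k/n^2)^2$. Thus
$$\nu(z)\le k\ \text{ and }\ \kappa^2\max_jz_j\le n\quad\Longrightarrow\quad Q^-(z)\ge Q(z)-n^{-2}.\tag{5}$$

**Step 2: the gain from noise controls sparsity.** Let $G$ be standard normal in $\mathbb R^S$, independent of everything else, and put $Z'=\Sigma^{1/2}G$. For fixed $z$ and $t>0$, define
$$q_t(g)=t^{-2}\{\psi_z(tg)-\psi_z(0)-t\langle\nabla\psi_z(0),g\rangle\},\qquad \gamma_t(z)=\mathbb E\,q_t(G).$$
The function $q_t$ is nonnegative and has a 1-Lipschitz gradient. Therefore $|\nabla q_t|^2\le2q_t$, and $\sqrt{2q_t}$ is 1-Lipschitz.

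Let $x\ge1$. Gaussian concentration and the Poincaré inequality give $|\sqrt{q_t(G)}-\sqrt{\gamma_t(z)}|\le2\sqrt x$ with probability at least $1-2e^{-x}$. On this event,
$$\tfrac12\gamma_t(z)-4x\le q_t(G)\le2\gamma_t(z)+8x .\tag{6}$$

The map $g\mapsto g+\nabla q_t(g)$ is injective and piecewise affine, with Jacobian $2^{\nu(z+t\Sigma^{1/2}g)}$. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[2^{\nu(z+tZ')}\exp\big(-\langle G,\nabla q_t(G)\rangle-\tfrac12|\nabla q_t(G)|^2\big)\Big]\le1 .$$
By convexity and $|\nabla q_t|^2\le2q_t$,
$$\langle g,\nabla q_t(g)\rangle+\tfrac12|\nabla q_t(g)|^2\le\{q_t(2g)-q_t(g)\}+q_t(g)=4q_{2t}(g).$$
Markov's inequality, together with (6) at scale $2t$, now shows that with probability at least $1-3e^{-x}$,
$$\nu(z+tZ')\le12\gamma_{2t}(z)+48x .\tag{7}$$
Finally, $0\le Q(z)\le\frac12\kappa^2(\max_jz_j)_+^2$ implies
$$\gamma_t(z)\le C\kappa^2\ell\qquad\text{for }t\ge1\text{ and }\max_jz_j\le K\sqrt\ell .\tag{8}$$

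**Step 3: the gain is small at a Gaussian point.** By (7) and (8), $\mathbb E\exp\{\nu(\mu+tZ')/100\}\le e^{C\kappa^2\ell}$ for every $t\ge1$. The Laplacian of $\psi_z$ is the rank of its Hessian, so the heat equation gives
$$\gamma_t(z)=\frac1{2t^2}\int_0^{t^2}\mathbb E\,\nu(z+\sqrt sZ')\,ds .$$
Take $z=\mu+Z$ and note that $Z+\sqrt sZ'$ has the law of $\sqrt{1+s}\,Z'$. Jensen's inequality yields
$$\mathbb E\exp\{\gamma_t(\mu+Z)/50\}\le e^{C\kappa^2\ell}\qquad\text{for every }t>0.$$

Set $x=2\log n$, $m=\lceil C'\kappa^2\ell\rceil$ and $k=90m$. Choose $C'$ large enough that $m\ge8x$, that $m$ exceeds the bound in (8), and that
$$\mathbb P(\gamma_t(\mu+Z)>m)\le n^{-2}\ \text{ for each }t>0,\qquad \mathbb P(\nu(\mu+Z)>k)\le n^{-2}.\tag{9}$$
The hypothesis $\kappa^2\ell\le cn$ ensures $k\le n$. It also ensures that, with probability at least $1-C/n$, the second condition in (5) holds at all points used below.

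**Step 4: the upper bracket.** Let $\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ and define
$$Q^+(z)=\frac1n+\max_{t\in\mathcal T}\Big\{\frac{Q^-(z+tZ')+Q^-(z-tZ')}2-3mt^2\Big\}.$$
Given $Z'$, this is a maximum of at most $|\mathcal T|e^{2Ck\ell}\le\exp(C\kappa^2\ell^2)$ affine functions with nonnegative slopes. We use the identity
$$\frac{Q(z+tZ')+Q(z-tZ')}2=Q(z)+t^2\,\frac{q_t(G)+q_t(-G)}2 .\tag{10}$$

To prove (ii), take $z=\mu+Z$. By (9) and (6), with probability at least $1-C/n$ we have $q_t(\pm G)\le3m$ for all $t\in\mathcal T$. Then (10) and $Q^-\le Q$ give $Q^+(z)\le Q(z)+1/n$. The other inequality follows from (9) and (5).

To prove (i), fix $z$ and let $t$ be the smallest element of $\mathcal T$ with $\gamma_{2t}(z)\le7m$. It exists by (8). By (7), with probability at least $1-C/n$ we have $\nu(z\pm tZ')\le84m+48x\le k$, so (5) applies at both points.

- If $t>\min\mathcal T$, minimality gives $\gamma_t(z)>7m$. By (6), $q_t(\pm G)\ge3m$ with probability at least $1-C/n$. Then (10) gives $Q^+(z)\ge Q(z)+1/n-n^{-2}$.
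- If $t=\min\mathcal T$, then $t\le1/n$. Since $q_t\ge0$, we get $Q^+(z)\ge Q(z)+1/n-(3m+1)n^{-2}$.

In both cases $Q^+(z)\ge Q(z)$. ∎

## Appendix B. Proofs of the distributional results

In B.1–B.3 we shift and rescale the scores to lie in $[0,1]$, so that $\underline\sigma=1/\kappa$. Let $Z_n^\circ=n^{-1/2}\sum_i\xi_i(X_i-\theta_0)$. We treat two cases together:

- in the *sampling case*, $Z_*=Z_n$ and $\mathbb P_*=\mathbb P$;
- in the *bootstrap case*, $Z_*=Z_n^\circ$ and $\mathbb P_*=\mathbb P_\xi$.

### B.1 Polyhedra

**Lemma 1.** *Let $A$ be an intersection of $N$ half-spaces $\{z:\lambda_a^\top z\le c_a\}$ with finitely supported $\lambda_a\ge0$, and let $H=\log(N+1)$. Then*
$$|\mathbb P_*(Z_*\in A)-\mathbb P(Z\in A)|\le C\kappa^2H\log^{3/2}n/\sqrt n .$$
*In the bootstrap case this holds with probability at least $1-n^{-4}$.*

*Proof.* We may assume every $\lambda_a\neq0$. Put $Y_{ia}=\lambda_a^\top(X_i-\theta_0)/\lambda_a^\top u$. By (3), $\|Y_i\|_\infty\le\kappa$. Each coordinate has inner product one with $h_0$, so the covariance $\Omega$ of $Y_i$ satisfies $\Omega\succeq\mathbf 1\mathbf 1^\top$.

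Within this proof, set $\xi_i\equiv1$ in the sampling case. For a fixed $y_0\in\mathbb R^N$, the event $Z_*\in A$ says that $y_0+n^{-1/2}\sum_i\xi_iY_i\le0$. Let $\mathsf G\sim N(0,\Omega)$, $\mathcal L=\sum_{a,b}\Omega_{ab}\partial_a\partial_b$ and $\delta=\xi_1Y_1/\sqrt n$.

**Step 1: derivative bounds.** Let $\beta=\sqrt n/(2\kappa)$ and
$$M(y)=\beta^{-1}\log\sum_{a=1}^Ne^{\beta y_a},\qquad F(y)=\beta^{-1}\log\big(1+e^{\beta M(y)}\big),\qquad V_s(y)=\mathbb E\,F\big(y+\sqrt{s/2}\,\mathsf G\big).$$
The weights $\varpi_a=\partial_aF$ and $\varpi_0=1-\sum_{a\ge1}\varpi_a$ are log-concave, and $\|\nabla\log\varpi_a\|_1\le2\beta$. Their averages $p_a(y)=\mathbb E\,\varpi_a(y+\sqrt{s/2}\,\mathsf G)$ sum to one and are log-concave by Prékopa's theorem. With $g_a=\nabla\log p_a$, we have $\|g_a\|_1\le2\beta$ and hence $|g_a^\top\delta|\le1$.

Write $\mathsf G=\Omega^{1/2}G$ with $G$ standard normal, and let $b_a=\mathbb E[G\varpi_a]/p_a$. Integration by parts gives $|b_a|^2=(s/2)g_a^\top\Omega g_a$. By Jensen's inequality and $\varpi_a\le1$,
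$$e^{|b_a|^2}\le\mathbb E[e^{\langle b_a,G\rangle}\varpi_a]/p_a\le e^{|b_a|^2/2}/p_a .$$
So $|b_a|^2\le2\log(1/p_a)$. A distribution on $N+1$ points has entropy at most $H$, and therefore
$$\sum_{a=0}^Np_a\,g_a^\top\Omega g_a\le4H/s .\tag{11}$$
Thus $I:=\sum_ap_a(g_a^\top\delta)^2$ satisfies $I\le1$ and $\mathbb EI\le4H/(ns)$ at every $y$.

For $0\le t\le1$, let $E_a=p_a(y+t\delta)-p_a(y)(1+tg_a^\top\delta)$. Log-concavity, and $e^x\le1+x+x^2$ for $|x|\le1$, give $E_a\le t^2p_a(g_a^\top\delta)^2$. Since $\sum_aE_a=0$, it follows that $\sum_a|E_a|\le2t^2I$.

Similarly, $\mathcal Lp_a\le p_ag_a^\top\Omega g_a$ and $\sum_a\mathcal Lp_a=0$, so (11) gives $\sum_a|\mathcal Lp_a|\le8H/s$.

Now use $\partial_aV_s=p_a$, integrate along $\delta$, and apply Cauchy–Schwarz for the last line:
$$\begin{aligned}
|V_s(y+\delta)-V_s(y)-\delta^\top\nabla V_s(y)-\tfrac12\delta^\top\nabla^2V_s(y)\delta|&\le\kappa I/\sqrt n,\\
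|\mathcal LV_s(y+\delta)-\mathcal LV_s(y)|&\le8\kappa H/(s\sqrt n),\\
|\delta^\top\nabla^2V_s(y)\delta|&\le\kappa\sqrt{I/n}.
\end{aligned}\tag{12}$$

**Step 2: one replacement.** Fix $\eta\ge\kappa^2H\log n/\sqrt n$. With independent standard normal $\zeta$ and standard logistic $\mathsf L$, define
$$\Xi_s(y)=M(y+\sqrt s\,\mathsf G)+\eta\zeta+\mathsf L/\beta,\qquad U_s(y)=\mathbb P(\Xi_s(y)\le0),\qquad \varrho_s^2=s/2+\eta^2 .$$
Then $1-U_s(y)=\mathbb E\,\mathbf 1^\top\nabla F(y+\sqrt s\,\mathsf G+\eta\zeta\mathbf 1)$. Take an independent $\mathsf G'\sim N(0,\frac s2(\Omega-\mathbf 1\mathbf 1^\top))$. Regrouping the Gaussian terms and integrating by parts gives
$$1-U_s(y)=\varrho_s^{-1}\,\mathbb E\big[\zeta\,V_s(y+\mathsf G'+\varrho_s\zeta\mathbf 1)\big].\tag{13}$$
So moment bounds from (12) that are uniform in $y$ pass to $U_s$ with a factor $1/\varrho_s$.

For $t\in[0,1]$, abbreviate $U=U_{s+(1-t)/n}$. Since $\partial_sU_s=\frac12\mathcal LU_s$, the $t$-derivative of $(1-t)U(y)+t\,\mathbb EU(y+\delta)$ is
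$$\mathbb EU(y+\delta)-U(y)-\frac1{2n}\mathcal LU(y)-\frac t{2n}\mathbb E[\mathcal LU(y+\delta)-\mathcal LU(y)].$$
The increment $\delta$ is centered with covariance $\Omega/n$. Hence (12) and (13) give
$$|\mathbb EU_s(y+\delta)-U_{s+1/n}(y)|\le\frac{8\kappa H}{\varrho_s\,s\,n^{3/2}} .\tag{14}$$
For $D_s(y,\delta)=\frac12\{U_s(y+\delta)+U_s(y-\delta)\}-U_s(y)$, they also give
$$|D_s(y,\delta)|\le\frac{2\kappa}{\varrho_s\sqrt n},\qquad \big(\mathbb E\,D_s(y,\delta)^2\big)^{1/2}\le\frac{4\kappa}{\varrho_sn}\sqrt{\frac Hs}.\tag{15}$$

**Step 3: localization.** For $0\le i\le n$, let $s_i=(n+1-i)/n$, and let $\Lambda_i$ be the $\mathbb P_*$-law of $y_0+n^{-1/2}\sum_{j\le i}\xi_jY_j$. Define
$$\Psi_i(t)=\int U_{s_i}(y-t\mathbf 1)\,d\Lambda_i(y),\qquad K_i=\|\Psi_i-\Psi_0\|_\infty .$$
Each $\Psi_i$ is a distribution function. Also $\Psi_0$ is 1-Lipschitz, because $\Omega\succeq\mathbf 1\mathbf 1^\top$ and $M(y+t\mathbf 1)=M(y)+t$.

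For $i\ge1$, put $\omega_i=C\kappa\varrho_{s_i}\sqrt{\log n}$ with $C$ large. For $s\in\{s_i,s_{i-1}\}$, Gaussian concentration and the logistic tail give
$$\mathbb P(|\Xi_s(y)-\mathbb E\Xi_s(y)|>\omega_i)\le n^{-3}.$$
For $\|y'-y\|_\infty\le\kappa/\sqrt n$, we also have $|\mathbb E\Xi_{s_i}(y')-\mathbb E\Xi_{s_{i-1}}(y)|\le C\kappa\sqrt{H/n}\le\omega_i$.

Fix $t$ and let $\mathcal B_i=\{y:|\mathbb E\Xi_{s_{i-1}}(y)-t|\le3\omega_i\}$. Outside $\mathcal B_i$, the left sides of (14) and (15), evaluated at $s_i$ and $y-t\mathbf 1$, are at most $n^{-3}$. Inside $\mathcal B_i$, the variable $\Xi_{s_{i-1}}(y)$ lies in $(t-5\omega_i,t+5\omega_i]$ with probability at least $1/2$. Consequently, as long as $K_{i-1}\le\eta\sqrt{\log n}$,
$$\Lambda_{i-1}(\mathcal B_i)\le2(10\omega_i+2K_{i-1})\le24\omega_i .\tag{16}$$

**Step 4: summation.** Stop at the first $i$ with $K_i>\eta\sqrt{\log n}$, or at $n$ if there is none. Call this time $\iota$. For $i\le\iota$, (14) and (16) bound the predictable part of $\Psi_i(t)-\Psi_{i-1}(t)$ by $C\kappa^2H\sqrt{\log n}/(s_in^{3/2})$. Since $\sum_{i\ge1}1/(ns_i)\le1+\log n$, these terms sum to at most $C\kappa^2H\log^{3/2}n/\sqrt n$.

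In the sampling case there is nothing else. In the bootstrap case, the remaining martingale difference is the conditionally centered version of
$$\int D_{s_i}(y-t\mathbf 1,Y_i/\sqrt n)\,d\Lambda_{i-1}(y).$$
By (15), (16) and Minkowski's inequality, the stopped martingale has increments bounded by $b=C\kappa^2\sqrt{\log n/n}$ and total conditional variance at most $\mathsf v=C\kappa^4H\log^2n/n$. Freedman's inequality [13] bounds it by $C(\sqrt{\mathsf v\log n}+b\log n)$ with probability at least $1-n^{-5}$.

Apply this at the $j/n$-quantiles of $\Psi_0$, for $0<j<n$, and use monotonicity between them. With probability at least $1-n^{-4}$,
$$K_\iota\le C_2\kappa^2H\log^{3/2}n/\sqrt n ,$$
where $C_2\ge1$ does not depend on $\eta$. Choose $\eta=C_2\kappa^2H\log n/\sqrt n$. On this event the threshold is never crossed, so $K_n\le\eta\sqrt{\log n}$.

It remains to remove the smoothing. For all $y$,
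$$|\Xi_{1/n}(y)-\max_ay_a|\le H/\beta+\|\mathsf G\|_\infty/\sqrt n+\eta|\zeta|+|\mathsf L|/\beta ,$$
and the right side is at most $C\eta\sqrt{\log n}$ with probability at least $1-C/n$. The functions $\Psi_n$ and $\Psi_0$ are the distribution functions of $\Xi_{1/n}$ evaluated at the full sum and at its Gaussian counterpart. Since $\Psi_0$ is 1-Lipschitz, both probabilities in the lemma are within $C\eta\sqrt{\log n}$ of $\Psi_0(0)$. ∎

### B.2 Proof of Theorem 2

We may assume $\rho_n\le c$. For each version of $\rho_n$, this implies $\kappa^4\ell/\sqrt n\le\rho_n$. Take $(S,\mu)=(\Pi,\mu_\tau)$ in the sampling case and $\mu=0$ in the bootstrap case.

**Step 1: reduction to a finite class.** Choose $S_0\subseteq S$ with $|S_0|\le e^\ell$ and a map $\pi\mapsto\pi'\in S_0$ such that $\|X(\pi)-X(\pi')\|_{L^2(P)}\le2/n$.

We use the following consequence of [8, Corollary 5.1] and Talagrand's inequality [24]. Suppose a countable class is bounded by $2$, has uniform $L^2$ covering numbers at most $J^2(C/\epsilon)^{2v+2}$, and has $L^2(P)$ radius at most $s\in[1/n,2]$. Then its empirical process has supremum at most $C(s\sqrt\ell+\ell/\sqrt n)$ with probability at least $1-n^{-3}$.

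Apply this to the centered scores, their products and the differences $x_\pi-x_{\pi'}$, with and without multipliers. Use Dudley's bound and Gaussian concentration for $Z$, and Hoeffding's inequality for $\bar\xi$. With probability at least $1-Cn^{-3}$, for each $z\in\{Z_n,Z_n^\circ,Z\}$,
$$\|z\|_\infty\le C_0\sqrt\ell,\qquad \sup_{\pi\in S}|z(\pi)-z(\pi')|\le\frac{C\ell}{\sqrt n},\qquad e_n+|\bar\xi|\le C\sqrt{\frac\ell n}.\tag{17}$$
By Markov's inequality, outside a set of samples of probability $C/n$, (17) has conditional probability at least $1-1/n$.

On (17), each of the following is at most $C\kappa^3\ell/\sqrt n$:
$$|r_n(\tau)-T_\Pi(Z_n+\mu_\tau)|,\qquad |\hat T_S(Z_n^\xi)-T_S(Z_n^\circ)|,\qquad |T_S(z+\mu)-T_{S_0}(z+\mu)|.$$

- The first bound follows from Theorem 1 and Proposition 1, with $d_n\le C\kappa\sqrt\ell$ and $M_n\le1$.
- The second follows from $Z_n^\xi=Z_n^\circ-\bar\xi Z_n$ and $|\hat\sigma^2/\sigma^2-1|\le\kappa^2e_n$.
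- For the third, let $r=T_{S_0}(z+\mu)$, so that $|r|\le C\kappa\sqrt\ell$. Mapping a mixture into $S_0$ changes $\sigma$ by at most $2/n$ and $\mu$ by at most $2/\sqrt n$. Hence $(z+\mu)(w)\le r\sigma(w)+C\ell/\sqrt n$ for all $w\in\Delta(S)$.

By the density bound, these approximations cost $C\kappa^4\ell/\sqrt n$ in Kolmogorov distance. It remains to compare the laws of $T(Z_*+\mu)$ and $T(Z+\mu)$, where $T=T_{S_0}$. By monotonicity and the density bound, it suffices to compare them at the points $r\in(2/\sqrt n)\mathbb Z$ with $|r|\le C\kappa\sqrt\ell$. There are at most $n$ such points.

For $r\le0$, we have $\{T\le r\}=\{z:z(\pi)\le r\sigma(\pi)\text{ for all }\pi\in S_0\}$, and Lemma 1 applies directly. Now let $r\ge2/\sqrt n$.

**Step 2: the first term in (1).** By (2), $\{T\le r\}=\{Q\le r^2/2\}$. Apply Proposition 2 with $K=C_0+1$. Given $Q^+$, the sublevel sets of $Q^\pm(\cdot+\mu)$ are covered by Lemma 1, with error
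$$\varepsilon=C\kappa^4\ell^2\log^{3/2}n/\sqrt n .$$
In the bootstrap case, use Fubini's theorem and Markov's inequality. Outside a set of samples of probability $n^{-3}$, the lemma holds for all realizations of $Q^+$ except a set of probability $1/n$. We may therefore average over $Q^+$ to obtain
$$\begin{aligned}
\mathbb P_*(Q(Z_*+\mu)\le r^2/2)&\ge\mathbb P_*(Q^+(Z_*+\mu)\le r^2/2)-C/n\\
&\ge\mathbb P(Q^+(Z+\mu)\le r^2/2)-\varepsilon-C/n\\
&\ge\mathbb P(Q(Z+\mu)\le r^2/2-1/n)-\varepsilon-C/n .
\end{aligned}$$
The same argument with $Q^-$ gives the upper bound $\mathbb P(Q(Z+\mu)\le r^2/2+1/n)+\varepsilon+C/n$.

Changing $r^2/2$ by $1/n$ changes $r$ by at most $2/\sqrt n$, which costs at most $2\kappa/\sqrt n$. A union bound over the grid completes this case.

**Step 3: the second term in (1).** We use Maurey's sampling argument [22]. Let $A_k$ be the set of $z$ such that $z(w)\le r\sigma(w)$ whenever $w$ is an average of $k$ elements of $S_0$. It has at most $e^{k\ell}$ constraints.

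If $\tilde w$ averages $k$ independent draws from $w$, then $\mathbb E\tilde w=w$ and $\mathbb E\sigma(\tilde w)^2\le\sigma(w)^2+1/k$. Hence
$$\{T\le r\}\subseteq A_k\subseteq\{T\le r+r\kappa^2/(2k)\}.$$
Lemma 1 and the density bound give an error of at most
$$C\kappa^2k\ell\log^{3/2}n/\sqrt n+C\kappa^4\sqrt\ell/k .$$
Take $k=\lceil\kappa(n/(\ell\log^3n))^{1/4}\rceil$. If the quantity inside the ceiling is below one, the claimed bound is trivial. This proves (i) and (ii).

**Step 4: part (iii).** In Step 1, take the net $S_0$ within the class of mixtures over $S$ with rational weights. The same calculation replaces $T_S(z+\mu)$ by $\max_{w\in S_0}(z+\mu)(w)/\sigma(w)$. The sublevel sets of this function have at most $e^\ell$ constraints, so Lemma 1 applies with $H\le C\ell$. ∎

### B.3 Proof of Theorem 3

Write $\mu=\mu_{\tau_0}\le0$ and $\Pi(t)=\{\pi:\mu(\pi)\ge-t\}$, and take $C_1=4C_0$. On (17),
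$$\Pi(t_n/2)\subseteq\hat\Pi_n\subseteq\Pi(2t_n),\qquad T_\Pi(Z+\mu)\le T_{\Pi(t_n/2)}(Z).\tag{18}$$
The inclusions follow from $2\|Z_n\|_\infty\le t_n/2$.

For the inequality, let $r=T_{\Pi(t_n/2)}(Z)$. Split a mixture as $w=(1-a)w_1+aw_2$, with $w_1$ supported on $\Pi(t_n/2)$ and $w_2$ on its complement. Since $|\sigma(w)-(1-a)\sigma(w_1)|\le a$ and $|r|\le\kappa\|Z\|_\infty$,
$$(Z+\mu)(w)-r\sigma(w)\le a\big(|r|+\|Z\|_\infty-t_n/2\big)\le0 .$$

Let $F^G_n$ be the distribution function of $T_\Pi(Z+\mu)$. It is continuous, and $\|F_n-F_n^G\|_\infty\le C\rho_n$.

(i) The statistic $\hat T_S$ increases with $S$. So (18) and Theorem 2(ii), applied with $S=\Pi(t_n/2)$, give $\hat F_n\le F^G_n+C\rho_n$ with probability at least $1-C/n$. On this event, $\hat r_{1-\alpha}$ is at least the $(1-\alpha-C\rho_n)$-quantile of $F^G_n$.

We may assume $\sqrt n|\tau-\tau_0|\le1$, since the claim is otherwise trivial. Replacing $\mu$ by $\mu_\tau$ changes $T_\Pi$ by at most $\kappa\sqrt n|\tau-\tau_0|$. Theorem 2(i) and the density bound give the first claim.

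For the second claim, use $T_\Pi(Z+\mu)\ge Z(\pi)/\sigma(\pi)+\kappa\mu(\pi)$ along policies with $\mu(\pi)\to0$. This gives $F^G_n(-z_{1-\alpha})\le\alpha$, and we conclude in the same way.

(ii) Here $\Pi(2t_n)=\Pi(0)$. On (17), we therefore have $\hat\Pi_n=\Pi(0)$ and $T_\Pi(Z+\mu)=T_{\Pi(0)}(Z)$. Theorem 2 gives the bound on $\hat F_n-F_n$. It also places $\hat r_{1-\alpha}$ between the $(1-\alpha\pm C\rho_n)$-quantiles of $F_n^G$, which gives the coverage claim.

(iii) Let $S_\epsilon=\{\pi:\tau_0-\theta_0(\pi)\le\epsilon\}$. As $\epsilon\downarrow0$, the variable $T_{S_\epsilon}(Z)$ decreases to a finite limit $T_*$. Both $T_{\Pi(t_n/2)}(Z)$ and $T_{\Pi(2t_n)}(Z)$ converge to $T_*$. So does $T_\Pi(Z+\mu)$ in probability, by (18) and the bound $T_\Pi(Z+\mu)\ge T_{S_{1/n}}(Z)-\kappa/\sqrt n$.

All these variables have densities bounded by $\kappa$, so their distribution functions converge uniformly to a continuous limit. Now apply Theorem 2 to the two deterministic sets in (18). ∎

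### B.4 Proof of Proposition 3

Let $a=1/100$, $p=a/n$ and $\delta=d/\sqrt n\le1$. Let $W$ take each value $g\in\{1,\dots,d\}$ with probability $p$, and the value zero otherwise. With an independent Rademacher sign $\varepsilon$, set
$$X(\pi)=\varepsilon+\sum_{g=1}^d\pi_g(\mathbf 1\{W=g\}-p),\qquad \pi\in\{0,1\}^d .$$
Every policy has value zero, the scores lie in $[-2,2]$, and $1\le\sigma(w)^2\le1+dp$. Thus $\kappa=4$ and $T_\Pi(z)=(1+O(d/n))\sup z$. All events below have probability at least $1-C/n$ once $K$ is large.

**The statistic.** Let $N_g$ count the observations in stratum $g$, and let $\zeta_n=n^{-1/2}\sum_i\varepsilon_i$. Then
$$\sup Z_n=\zeta_n+n^{-1/2}\sum_g(N_g-a)_+ .$$
The sum $\sum_gN_g$ is binomial with mean $ad$. The number of occupied strata is a sum of negatively associated indicators with mean at least $0.995ad$. By Chernoff's bound, the former is at most $1.05ad$ and the latter is at least $0.95ad$. Hence
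$$\zeta_n+0.9a\delta\le\sup Z_n\le\zeta_n+1.1a\delta .$$
Also $|\zeta_n|\le C\sqrt{\log n}$ and $e_n\le C(d+\log n)/n$. Theorem 1 gives $r_n(0)=\sup Z_n+O(\log n/\sqrt n)$. Since $\log n/\sqrt n\le\delta/K$, we obtain $r_n(0)\ge\zeta_n+0.8a\delta$.

**The Gaussian approximation.** We have $\sup Z=\zeta+\sum_g(G_g)_+$, where $\zeta$ is standard normal and $(G_g)$ is centered Gaussian with covariance $pI-p^2\mathbf 1\mathbf 1^\top$. The sum has mean $d\sqrt{p(1-p)/(2\pi)}\ge3.9a\delta$. It is a $\sqrt{dp}$-Lipschitz function of a standard Gaussian vector, so by concentration it exceeds $3a\delta$. The Berry–Esseen theorem for $\zeta_n$ now gives
$$F_n(0)-\mathbb P(T_\Pi(Z)\le0)\ge\Phi(-1.1a\delta)-\Phi(-3a\delta)-C/\sqrt n\ge c\delta ,$$
where $\Phi$ is the standard normal distribution function.

**The bootstrap.** Given the data, $\zeta_n^\xi=n^{-1/2}\sum_i\xi_i\varepsilon_i$ is a normalized Rademacher sum, and
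$$\sup Z_n^\xi\le\zeta_n^\xi-\bar\xi\zeta_n+n^{-1/2}\sum_{i:W_i\ne0}(\xi_i-\bar\xi)_+ .$$
The last sum has at most $1.05ad$ terms. With conditional probability at least $1-C/n$, at most $0.55ad$ of the corresponding signs are positive, and $|\zeta_n^\xi|+\sqrt n|\bar\xi|\le C\sqrt{\log n}$. On that event,
$$\hat T_{\hat\Pi_n}(Z_n^\xi)\le\hat T_\Pi(Z_n^\xi)\le\zeta_n^\xi+0.6a\delta .$$
By Berry–Esseen, $\hat r_{1-\alpha}\le z_{1-\alpha}+0.7a\delta$ for large $n$. Combining this with the lower bound on $r_n(0)$,
$$\mathbb P(r_n(0)\le\hat r_{1-\alpha})\le\mathbb P(\zeta_n\le z_{1-\alpha}-0.1a\delta)+C/n\le1-\alpha-c\delta .\qquad∎$$
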